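# Certifying Modality Value Is a Computational Problem: Polynomial-Time Rates for Sensitivity Bounds on Concordance Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

The concordance gain of an omics modality is only partially identified when ordering the assay is related to its unobserved result. The standard remedy bounds the hidden selection odds by a factor Γ and reports an interval. For a mean, such intervals are cheap to compute. We show that for a concordance gain, computation limits the attainable accuracy, and we determine the limit. We assume independent censoring, overlap, known nuisance functions, non-degenerate event times and a fixed rational Γ > 1. The range of the paired gain over all admissible weights is then estimable at rate $n^{-1/2}$. Under the randomized Gap Exponential Time Hypothesis, the best worst-case rate of a polynomial-time estimator is exactly $1/\log n$. The same polynomial-time rate holds for the sharp identified interval when the allowed number of covariate–time strata lies between $(\log n)^2$ and $\sqrt n$. For continuously distributed times and scores, the polynomial-time rate for the first interval improves to $1/(\log n)^2$, up to a power of $\log\log n$. This improvement rests on a structure theorem for worst-case acquisition mechanisms. All upper bounds are free of complexity assumptions.

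## 1 Introduction

A recent study [1] measures the value of a modality by the paired difference in concordance between a frozen predictor and its ablation. It shows that weighting recovers this value when acquisition is ignorable. For non-ignorable acquisition it points to intervals and sensitivity analysis, without constructing either. This is the case that matters for natural missingness, where the mechanism is unknown. The open question is *how accurately one can determine the gains that remain possible under a bounded amount of hidden selection*.

Two intervals are standard under the marginal sensitivity model [2]. The *band interval* lets each inverse-probability weight vary over its admissible range [3; 4]. The *sharp interval* also requires the weights to reproduce what is known about the whole cohort [5]. For a mean, the worst case thresholds the outcome. For concordance, the effect of one patient's weight depends on all the other weights, and the worst case solves an indefinite quadratic program.

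**Contributions.** The following results hold under assumptions (A1)–(A3) of Section 3. The lower bounds on risk also assume randomized Gap-ETH.

1. **The polynomial-time rate** (Theorem 1). The band interval is estimable at rate $n^{-1/2}$, while the optimal polynomial-time rate is $1/\log n$. The latter rate also holds for the sharp interval with at most $J$ strata, for $(\log n)^2\le J\le\sqrt n$.
2. **A different exponent without ties** (Theorem 1). For continuous times and scores, the polynomial-time rate for the band interval is $(\log n)^{-2+o(1)}$.
3. **Algorithms attaining these rates** (Theorem 2). Accuracy $\varepsilon$ costs $2^{O(1/\varepsilon)}$ times a polynomial. For the band interval without ties, the exponent falls to $\varepsilon^{-1/2}$ times logarithmic factors.
4. **Matching hard populations** (Theorem 3). They have no censoring, and half of their patients are assayed. For the sharp interval, four event times suffice.

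## 2 Related Work

**Sensitivity analysis and concordance.** The sensitivity model is due to Tan [2]. Aronow and Lee [3] and Zhao, Small and Bhattacharya [4] compute band intervals for means. Dorn and Guo [5] obtain the sharp interval by quantile balancing, and we use the corresponding dual formula in Appendix A.1. Uno et al. [6] correct concordance for independent censoring. The closest work on partial identification is by Komiyama and Matsuda [7]. They bound the C-index of a fully observed score under unrestricted dependent censoring, with an exact $O(n\log n)$ algorithm and asymptotically normal endpoints. Under Gap-ETH, our results exclude an exact polynomial-time counterpart for bounded selection of the score.

**Approximation and computational limits.** General dense quadratic problems admit additive approximation in time $2^{\tilde O(1/\varepsilon^2)}$ [8], which corresponds to a rate near $(\log n)^{-1/2}$. Our recursion adapts the guess-and-respond argument of Goldreich, Goldwasser and Ron [9]. The faster algorithm uses the logarithmic growth of triangular truncation [10] and Alon's piercing theorem [11]. Its principle, that excluding long ladders yields homogeneous blocks, comes from stable regularity [12]. Statistical–computational gaps are often derived in high dimensions from average-case conjectures [13]. Ours concerns three real coordinates and follows from a worst-case hypothesis [14; 15].

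## 3 Setup, Estimand and Theory

**Setup.** A patient has clinical covariates $X_c$, omics $X_m$, event time $T$, censoring time $C$ and acquisition indicator $A$. Write $X=(X_c,X_m)$, $Y=\min(T,C)$ and $\delta=\mathbf 1\{T\le C\}$. We observe $n$ independent copies of $(X_c,A,AX_m,Y,\delta)$. The two scores are $\eta^+=f(X_c,X_m)$ and $\eta^-=f(X_c,0)$. Put
$$Z=(X_c,T),\quad e=P(A=1\mid Z),\quad \pi=P(A=1\mid X,T),\quad G(t)=P(C\ge t).$$
We call a value of $Z$ a *stratum*. Fix a rational $\Gamma>1$ and constants $e_0,g_0,\kappa_0\in(0,\frac12]$.

**(A1) Censoring and overlap.** $C\perp(X,T,A)$. Almost surely $G(T)\ge g_0$ and $e(Z)\ge e_0$. Two independent patients satisfy $P(T\ne T')\ge\kappa_0$.

**(A2) Hidden selection.** $(1-\pi)/\pi=r\,(1-e)/e$ for some function $r(X,T)\in[1/\Gamma,\Gamma]$.

**(A3) Nuisances.** The functions $e$ and $G$ are known.

Thus acquisition may depend on the latent event time, and $\Gamma$ limits its further dependence on the omics.

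**Estimand.** Represent a patient by $\xi=(t,x,y)=(T,\eta^+,\eta^-)$, and define the symmetric kernel
$$K(\xi,\xi')=\tfrac12\operatorname{sgn}(t'-t)\,[\operatorname{sgn}(x-x')-\operatorname{sgn}(y-y')].$$
For a finite measure $\nu$, let
$$Q(\nu)=\tfrac12\iint K\,d\nu\,d\nu,\qquad D(\nu)=\tfrac12\iint\mathbf 1\{t\ne t'\}\,d\nu\,d\nu,\qquad \Delta(\nu)=\frac{Q(\nu)}{D(\nu)},$$
with $0/0=0$. Then $|Q|\le D$, and $\Delta(P)$ is the tie-aware modality value of [1].

**Two intervals.** The weight $\omega=A\delta/[e(Z)G(Y)]$ is observable, since $T=Y$ when $\delta=1$. It satisfies $E[\omega\phi(X,T)]=P_0\phi$, where $dP_0=(\pi/e)\,dP$. The true law is $wP_0$ with $w=e/\pi$, and (A2) says that
$$\underline w:=e+(1-e)/\Gamma\ \le\ w\ \le\ e+(1-e)\Gamma=:\overline w.\tag{1}$$
The *band interval* is the range of $\Delta(wP_0)$ subject to (1). The *sharp interval* is its range subject to (1) and $E_{P_0}[w\mid Z]=1$.

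The second range is the identified set. Every compatible law gives such a $w$. Conversely, for any such $w$, the law $wP_0$ with acquisition probability $e/w$ satisfies (A2) and preserves the law of $(Z,A,AX_m)$. With the same independent censoring, it preserves the observed law.

The *plug-in* estimator replaces $P_0$ by the empirical measure $P_n$ with masses $\omega_i/n$ and optimizes exactly.

**Computation.** A polynomial-time estimator is a randomized algorithm running in time polynomial in $n$. It receives the indicators, the ranks and first $n$ binary digits of the observed times and scores, and the nuisance values to the same precision. For the sharp interval it also receives labels for the values of $X_c$.

*Randomized Gap-ETH* [14; 15] asserts that there are $\delta_0,\alpha_0,B>0$ with the following property. For 3-CNF formulas with $N$ variables and at most $BN$ clauses, no randomized $O(2^{\delta_0N})$-time algorithm distinguishes, with probability $2/3$, satisfiable formulas from those in which every assignment violates an $\alpha_0$ fraction of the clauses.

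**Rates.** Risk means expected absolute error for a given endpoint, maximized over the predictors and laws that satisfy (A1)–(A3) and the restriction in Table 1.

Table 1: Bounds on risk, up to constants.

| | Interval | Restriction | Plug-in | Polynomial-time upper bound | Polynomial-time lower bound $r_n$ |
|---|---|---|---|---|---|
| (a) | sharp | at most $J$ strata, $(\log n)^2\le J\le\sqrt n$ | $\sqrt{J/n}$ | $1/\log n$ | $1/\log n$ |
| (b) | band | none | $n^{-1/2}$ | $1/\log n$ | $1/\log n$ |
| (c) | band | $T,\eta^+,\eta^-$ have continuous laws | $n^{-1/2}$ | $(\log\log n)^{14}/(\log n)^2$ | $1/(\log n)^2$ |

**Theorem 1 (polynomial-time rates).** *In each row of Table 1, and for either endpoint:*

*(i) The plug-in estimator satisfies the stated bound.*

*(ii) Some polynomial-time estimator satisfies the stated upper bound.*

*(iii) Under randomized Gap-ETH, every polynomial-time estimator has risk at least $c_0r_n$ for infinitely many $n$. Here $c_0>0$ depends on the estimator only through the exponent of its running time.*

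*In rows (a) and (c), the lower bound also applies to the sign. For infinitely many $n$, a polynomial-time test errs with probability above $1/4$ on some law whose endpoint has absolute value at least $c_0r_n$.*

The sign of the lower endpoint decides whether a positive gain survives hidden selection. Some restriction in row (a) is necessary: with continuous $X_c$, the sharp interval has no uniformly consistent estimator (Appendix A.1).

## 4 Two Sources of the Rates

**Approximating the worst mechanism.** A *table* is a measure with $n$ atoms, rational data and weight bounds of the form (1). It is *tie-free* if no two atoms share a value of $t$, of $x$ or of $y$.

**Theorem 2 (algorithms).** *Consider tables of bounded total mass on which $D$ is bounded away from zero for all feasible weights. Up to a factor polynomial in the input length, an endpoint can be computed deterministically to accuracy $\varepsilon$ in time*

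*(i) $2^{O(1/\varepsilon)}$, for either interval;*

*(ii) $\exp\{O(\varepsilon^{-1/2}\log^7(2n))\}$, for the band interval of a tie-free table.*

Both algorithms split the patients in two, guess the influence of one part on the other, and recurse. Across a split in time, that influence is a difference of two monotone functions, so $O(1/\varepsilon)$ bits describe it.

The second algorithm guesses the gradient at the optimum only to accuracy $\sigma\asymp\sqrt\varepsilon$. This fixes the weights of all patients except those with gradient $O(\sigma)$. Among those patients, second-order optimality excludes long ladders in the kernel. They therefore divide into boundedly many homogeneous blocks and a set whose weights are known outside mass $O(\sigma)$. A relative error $\sigma$ on mass $O(\sigma)$ costs only $O(\varepsilon)$.

**Encoding a cut in a population.** Write $\operatorname{mc}(H)$ for the size of a maximum cut of $H$.

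**Theorem 3 (hard populations).** *Fix $d\ge4$ and $\alpha>0$, and let $N$ be large. Let $H$ be a loopless $d$-regular multigraph on $N$ vertices that has a maximum cut into equal halves. Let $0\le\ell\le dN/2$ be an integer. For each row of Table 1, one can construct in polynomial time a law with no censoring and $e\equiv\frac12$ whose upper endpoint is*
$$\ge\theta+c_1N^{-j}\ \text{ if }\operatorname{mc}(H)\ge\ell+\alpha N,\qquad \le\theta-c_1N^{-j}\ \text{ if }\operatorname{mc}(H)\le\ell-\alpha N.$$
*Here $c_1>0$ is a constant, and $(\theta,j)$ equals $(0,1)$, $(\frac12,1)$ and $(0,2)$ in rows (a), (b) and (c). The law in row (a) has four event times and $O(N)$ strata.*

A sample of size $n$ can thus conceal a cut problem on order $\log n$ vertices. The data reveal the graph, but an estimator running in a fixed polynomial time cannot solve it.

## 5 Limitations

(1) The lower bounds are conditional and worst-case. They do not show that any particular cohort is hard. (2) The algorithms establish rates and are not practical; the constants in Theorem 2(ii) are very large. (3) The upper bounds treat $e$ and $G$ as known. (4) Assumption (A1) excludes censoring-dependent acquisition and the incomplete follow-up in the mirror construction of [1]. (5) A power of $\log\log n$ separates the bounds in row (c).

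## 6 Conclusion

Bounded hidden selection turns modality value into an interval. In the three settings studied here, the data determine its endpoints at a polynomial rate, but under Gap-ETH polynomial-time estimators converge only logarithmically. The exponent of the logarithm is one in general, and two for the band interval without ties. A polynomial-time method with faster guarantees must assume more structure or target a wider interval.

## A Proofs

**A.0 Preliminaries.** Constants may depend on $\Gamma,e_0,g_0,\kappa_0,d,\alpha$. We use the minimax theorem, the standard symmetrization, contraction and VC inequalities [19], and three further results.

*Rounding* [16]. Suppose each index belongs to at most $k$ sets of a family. Then every real vector can be rounded, each coordinate to its floor or ceiling, so that no set sum changes by more than $k$.

*Piercing* [11]. Consider a finite family of sets, each a union of at most three closed real intervals. If it has no $r+1$ pairwise disjoint members, then some set of at most $18r$ points meets every member.

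*Gap Max-Cut.* By the linear-size gap-preserving reductions to bounded-degree Max-Cut [17; 18], randomized Gap-ETH gives constants $d\ge4$ and $\alpha,\delta_1>0$ with the following property. Given $\ell$ and an $N$-vertex graph of degree at most $d$, no randomized $O(2^{\delta_1N})$-time algorithm distinguishes $\operatorname{mc}\ge\ell+\alpha N$ from $\operatorname{mc}\le\ell-\alpha N$ with probability $2/3$.

We may assume that the graph is as in Theorem 3. Take two copies, and join each vertex $u$ to its twin by $d-\deg u$ parallel edges. Complementary maximum cuts of the copies cut every new edge and have equal sides.

### A.1 Sampling error

For a finite measure $R$, let $\mathcal W(R)$ be the set of feasible measures $wR$. Let $\mathcal F$ be the absolutely convex hull of the functions $K(\xi,\cdot)$ and $\mathbf 1\{t\ne\cdot\}$. Put $\|\nu\|=\sup_{\phi\in\mathcal F}\nu\phi$. The support function of $\mathcal W(R)$ is
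$$H_R(\phi)=\inf_\chi R\big[\chi+\overline w(\phi-\chi)_+-\underline w(\phi-\chi)_-\big].$$
For the band interval, $\chi=0$. For the sharp interval, $\chi$ ranges over functions from strata to $[-1,1]$. Indeed, $R[w\phi]=R[\chi+w(\phi-\chi)]$ for feasible $w$, and thresholding $\phi$ at a suitable quantile in each stratum attains the bound.

The feasible weights form a convex weak-* compact set. For $\nu\in\mathcal W(R)$, the minimax theorem therefore gives
$$\min_{\nu'\in\mathcal W(R')}\|\nu-\nu'\|=\sup_{\phi\in\mathcal F}\{\nu\phi-H_{R'}(\phi)\}\le\sup_{\phi\in\mathcal F}|H_R(\phi)-H_{R'}(\phi)|.$$
So the Hausdorff distance $h_n$ between $\mathcal W(P_n)$ and $\mathcal W(P_0)$ satisfies
$$h_n\le\sup_{\phi,\chi}\big|(P_n-P_0)[\chi+\overline w(\phi-\chi)_+-\underline w(\phi-\chi)_-]\big|.$$

The maps $s\mapsto\omega_i(\overline w_is_+-\underline w_is_-)$ are uniformly Lipschitz and vanish at zero. Symmetrization and contraction bound $Eh_n$ by a constant times the sum of the Rademacher averages of $\mathcal F$ and of the class of $\chi$. Each generator of $\mathcal F$ is a bounded combination of boundedly many indicators of boxes in $\mathbb R^3$. Boxes form a VC class, so the first average is $O(n^{-1/2})$. The second is zero for the band interval and at most $\sqrt{J/n}$ for the sharp interval.

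All the measures have bounded mass, so $Q$ and $D$ are Lipschitz in $\|\cdot\|$. On $\mathcal W(P_0)$ we have $D\ge\kappa_0/(2\Gamma^2)$. Since $|Q|\le D$,
$$|\Delta(\nu)-\Delta(\nu')|\le\frac{|Q(\nu)-Q(\nu')|+|D(\nu)-D(\nu')|}{D(\nu)}.$$
The endpoints therefore differ by $O(h_n)$, which proves Theorem 1(i). By Markov's inequality, also $D\ge\kappa_0/(4\Gamma^2)$ on $\mathcal W(P_n)$, except with probability $O(Eh_n)$. ∎

**Why strata are needed.** Let $X_c$ be uniform on $[0,1]$, $T$ uniform on $\{1,2\}$, and $\eta^+=X_m$ a fair bit, all independent. Take $\eta^-=0$, $\pi\equiv\frac12$ and no censoring. The sharp interval has positive length.

Now make $X_m$ a function of $X_c$, by drawing one fair bit for each of $k$ equal cells. For every such function, the sharp interval is a point. The mixture of the resulting sample laws is within $n^2/k$ of the original sample law in total variation. Letting $k\to\infty$ excludes uniform consistency.

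### A.2 The recursion

To find the upper endpoint, we maximize $Q-\theta D$ to accuracy $O(\varepsilon)$ for each $\theta$ on an $\varepsilon$-grid of $[-1,1]$, and return the best ratio found. At the grid point just below the endpoint, the maximum is nonnegative. Since $D$ is bounded below, the returned ratio has error $O(\varepsilon)$. Negating both scores handles the lower endpoint.

Rescale each weight affinely to $[0,1]$, and absorb the length of its range into the mass of its atom. Move fixed weights into the linear term, and normalize the remaining masses $\mu_i$ to sum to one. Write
$$\langle a,b\rangle=\sum_i\mu_ia_ib_i,\qquad\|a\|_1=\sum_i\mu_i|a_i|,\qquad(Mw)_i=\sum_j\mu_jM_{ij}w_j.$$
The task is to maximize
$$\Phi(w)=\tfrac12\langle w,Mw\rangle+\langle b,w\rangle,\qquad M_{ij}=K_{ij}-\theta\,\mathbf 1\{t_i\ne t_j\},\qquad|M_{ij}|\le2.$$

Divide the atoms into ordered *groups*. For Theorem 2(i), the groups are the time levels. For Theorem 2(ii), they are single atoms ordered by $x$. In both cases $M$ vanishes within groups and the feasible set is a product over groups. Linear objectives can be maximized by sorting.

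A *subproblem* is a run of consecutive groups, with renormalized masses and an arbitrary linear term. Split it into an initial part $L$ and a final part $R$. A list of vectors is an *$\varepsilon$-list* if, for some maximizer $w^*$, it contains a $\lambda$ such that
$$\langle Mw_R^*-\lambda,\ w_L-w_L^*\rangle\ge-\varepsilon\quad\text{for all feasible }w_L.\tag{2}$$

**Lemma 1 (recursion).** *Suppose every split of every subproblem has an explicitly enumerable $\varepsilon$-list of size at most $\mathcal N(\varepsilon)$. Put $\varepsilon_k=2^{k/2}\varepsilon$. Then $\Phi$ can be maximized to accuracy $14\varepsilon$ in time $\prod_{k:\varepsilon_k<1}2\mathcal N(\varepsilon_k)$, up to polynomial factors.*

*Proof.* Let $\Phi_L$ be the part of $\Phi$ involving only $L$. For each listed $\lambda$, recursively maximize $\Phi_L(w_L)+\langle\lambda,w_L\rangle$, obtaining $\hat w_L$ with error $E_L$. Then recursively maximize $\Phi(\hat w_L,\cdot)$, with error $E_R$. Keep the best result. For the $\lambda$ in (2),
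$$\Phi(\hat w_L,w_R^*)-\Phi(w^*)\ge\Phi_L(\hat w_L)-\Phi_L(w_L^*)+\langle\lambda,\hat w_L-w_L^*\rangle-\varepsilon\ge-E_L-\varepsilon.$$
The total error is therefore at most $E_L+E_R+\varepsilon$.

Define the midrank of a group as the mass before it plus half its own mass. A node at depth $k$ consists of the groups whose midranks lie in one dyadic interval of length $2^{-k}$. A node with one group is solved exactly. A node with several groups has mass $m\le2^{1-k}$, because its midranks span at least $m/2$.

At such a node use an $\varepsilon_k$-list, which costs $\varepsilon_km^2$ in the original units. If $\varepsilon_k\ge1$, drop the quadratic term and stop, which costs at most $2m^2$. The total error is at most $\sum_{k\ge0}2\varepsilon_k2^{1-k}<14\varepsilon$. Each call at depth $k$ makes at most $2\mathcal N(\varepsilon_k)$ further calls. ∎

### A.3 Splits in time: Theorem 2(i)

For $i\in L$,
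$$(Mw_R^*)_i=\phi(x_i)-\psi(y_i)-a,$$
where $\phi,\psi$ are nondecreasing with values in $[-\frac12,\frac12]$, and $|a|\le1$.

Order $L$ by $x$. For $j=0,\dots,k$, let $U_j$ be the shortest final segment of mass at least $j\mu(L)/k$. Round $\phi+\frac12$ down to a multiple of $1/k$. The result is an average of $k$ indicators of final segments. Each of these segments contains some $U_j$ and exceeds it by mass at most $1/k$.

Hence $\phi$ is within $2/k$, in $\|\cdot\|_1$, of one of $\binom{2k}{k}\le4^k$ explicit functions. The same holds for $\psi$. Rounding $a$ as well gives a $(5/k)$-list of size $(2k+1)16^k$. Thus $\mathcal N(\varepsilon)=2^{O(1/\varepsilon)}$. Since $\sum_k1/\varepsilon_k=O(1/\varepsilon)$, Lemma 1 finishes the proof. ∎

### A.4 Splits in score: Theorem 2(ii)

Here the table is tie-free and the feasible set is a cube. Put $\Lambda=\log(2n)$.

**Lemma 2 (sparsification).** *For $s>0$ and $0<\sigma<1$, there is an explicit list of $\exp\{O(\Lambda^7/\sigma)\}$ vectors such that, whenever $\|h\|_1\le s$, some member is within $\sigma s$ of $Mh$ in every coordinate.*

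*Proof.* Treat the positive and negative parts separately, so that $h\ge0$. In rank coordinates, each atom lies in $O(\Lambda^3)$ dyadic boxes. Apply the rounding theorem to these boxes and the numbers $\mu_ih_i/q$.

Each row of $M$ is a bounded combination of eight orthant indicators. Each orthant is a disjoint union of $O(\Lambda^3)$ dyadic boxes. Rounding therefore changes each coordinate of $Mh$ by $O(q\Lambda^6)$. Take $q$ to be a small constant times $\sigma s/\Lambda^6$. The rounded integers are nonnegative and sum to $O(\Lambda^6/\sigma)$, which leaves $\exp\{O(\Lambda^7/\sigma)\}$ possibilities. ∎

**Lemma 3 (structure of a maximizer).** *For $0<\sigma<1$, every split has an explicitly enumerable $O(\sigma^2)$-list of size $\exp\{O(\Lambda^7/\sigma)\}$.*

*Proof.* The function $\Phi$ is affine in each coordinate, so we may fix a maximizer $w^*$ with values in $\{0,1\}$. Let $g=b+Mw^*$. Lemma 2 lists a vector $\hat g$ with $\|\hat g-g\|_\infty\le\sigma$. Put $F=\{i:|\hat g_i|\le\sigma\}$. On $F$ we have $|g|\le2\sigma$. Outside $F$, optimality gives $w^*=\mathbf 1\{\hat g>0\}$.

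Fix the absolute constants $p=\lceil\exp(16\pi)\rceil$, $a=8p$ and $r=12p^2$, where $\pi$ now denotes the usual constant. We use three definitions.

- A subset of $F$ is *mixed* if each of $\{w^*=0\}$ and $\{w^*=1\}$ has mass at least $a\sigma$ in it.
- Two sets are *separated* if the intervals they span are disjoint in each of the three coordinates. Then $K$ is constant between them.
- A subset of $F$ is *rich* if it contains $r$ pairwise separated mixed sets, and *poor* otherwise.

A single atom is never mixed.

*Step 1: there is no long ladder.* Let $B_1,\dots,B_{2p}$ be pairwise separated mixed sets. Let $\bar M$ be the matrix of the values of $M$ between them, with zero diagonal. Take $z\in\mathbb R^{2p}$ with $\max_k|z_k|=1$. We can perturb $w^*$ feasibly so that the change on $B_k$ has constant sign and signed mass $a\sigma z_k$. Optimality gives
$$0\ge-2a\sigma^2\sum_k|z_k|+\tfrac12a^2\sigma^2\big(z^\top\bar Mz-2z^\top z\big).$$
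Hence $z^\top\bar Mz\le2z^\top z+8p/a\le3z^\top z$.

So $3I-\bar M$ is the Gram matrix of vectors $v_k$ of squared length 3. For $k\ne l$,
$$K(B_k,B_l)=(-v_k,\theta)\cdot(v_l,1),$$
an inner product of vectors of length at most 2.

Use $p$ of the sets as rows and the other $p$ as columns. The resulting matrix $\bar K$ has trace norm at most $4p$. Tensoring the vectors with themselves shows that its entrywise square has trace norm at most $16p$.

The triangular matrix $(\mathbf 1\{k\ge l\})$ has singular values
$$\Big[2\sin\frac{(2k-1)\pi}{4p+2}\Big]^{-1}\ge\frac p{\pi k},\qquad k=1,\dots,p.$$
Its trace norm thus exceeds $16p$. Therefore neither $(\bar K_{kl}^2)$ nor $((1+\bar K_{kl})/2)$ equals this triangular matrix.

*Step 2: rich sets have separated representatives.* Given $2p$ rich sets, choose independently and uniformly one of the $r$ mixed sets in each. Two families of $r$ disjoint intervals have at most $2r-1$ intersecting pairs. So two choices fail to be separated with probability less than $6/r$. There are fewer than $2p^2$ pairs of choices, so some outcome is pairwise separated.

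*Step 3: homogeneous blocks.* For $i\in L$ and $j\in R$ we have $x_i<x_j$, and so
$$K_{ij}=\operatorname{sgn}(t_i-t_j)\,\mathbf 1\{y_i>y_j\}.\tag{3}$$
Given $L'\subset L\cap F$ and $R'\subset R\cap F$, sweep through $L'\cup R'$ in increasing order of one coordinate. Close a segment as soon as both its $L'$ part and its $R'$ part are rich. We use two kinds of sweep:

- a sweep in $y$;
- a sweep in $t$, when all of $L'$ lies above all of $R'$ in $y$.

Suppose a sweep closes $2p$ segments. By Step 2, we can choose pairwise separated mixed sets from them, alternately in $R'$ and $L'$. Take those in $L'$ as rows. By (3), the first kind of sweep gives $\bar K_{kl}^2=\mathbf 1\{k\ge l\}$, and the second gives $(1+\bar K_{kl})/2=\mathbf 1\{k\ge l\}$. Both contradict Step 1.

Now split off the last atom of each closed segment as its own segment. This leaves at most $4p$ segments, each with a poor $L'$ part or a poor $R'$ part. *Mark* one such part in each segment.

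Apply the $y$-sweep to $L\cap F$ and $R\cap F$. Then, for each pair of its segments with $I$ above $I'$, apply the $t$-sweep to $L\cap I$ and $R\cap I'$. Let $S$ be the union of all marked parts, and put $E=F\setminus S$. Partition $E\cap R$ into $O(1)$ *blocks* according to membership in all the segments.

For $i\in E\cap L$ and a block $B$, the entry $M_{ij}$ is constant over $j\in B$. To see this, note that $i$ and $B$ are unmarked, so they lie in different $y$-segments. If the segment of $i$ is lower, (3) vanishes. If it is higher, then $i$ and $B$ lie in different segments of the corresponding $t$-sweep, and (3) is again constant.

*Step 4: the marked weights have a short description.* There are $O(1)$ marked parts. Each is a poor set of the form $F\cap\text{box}$. Place the three coordinate axes on disjoint portions of a line, and represent each mixed subset of the part by the three intervals it spans. The piercing theorem gives at most $18r$ coordinate planes such that the bounding box of every mixed subset meets one of them.

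These planes divide the part into $O(1)$ pieces, where each atom on a plane is its own piece. No piece is mixed. So in each piece, one value of $w^*$ has mass less than $a\sigma$. Label the piece with the other value.

Define $w^0$ as $\mathbf 1\{\hat g>0\}$ outside $F$, and as zero on $E$. On $S$, use the label of the first piece containing the atom. Then $h=(w^*-w^0)\mathbf 1_S$ satisfies $\|h\|_1=O(\sigma)$. Given $\hat g$, both $E$ and $w^0$ are determined by $O(1)$ boxes and labels, so they have $(2n)^{O(1)}$ possibilities.

*Step 5: the list.* For $i\in E\cap L$, Step 3 gives
$$(Mw_R^*)_i=(Mw_R^0)_i+(Mh_R)_i+\sum_BM_{ij_B}\langle w^*,\mathbf 1_B\rangle,$$
where $j_B$ is any atom of the block $B$. Approximate $Mh_R$ by Lemma 2 with $s=O(\sigma)$, and round the block masses to multiples of $\sigma^2$. This defines $\lambda_i$ with error $O(\sigma^2)$.

For $i\in L\setminus E$, take $v$ from Lemma 2 with $\|v-Mw_R^*\|_\infty\le\sigma$, and set
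$$\lambda_i=v_i+\sigma(2w_i^0-1).$$
If $w_i^*=w_i^0$, then $((Mw_R^*)_i-\lambda_i)(w_i-w_i^*)\ge0$ for every $w_i\in[0,1]$. The other atoms of $L\setminus E$ have total mass $O(\sigma)$, and on them this product is at least $-2\sigma$.

Thus (2) holds with error $O(\sigma^2)$. The vector $\lambda$ is determined by three members of lists from Lemma 2 and by $(2n/\sigma)^{O(1)}$ further choices. We enumerate all of them, which requires no knowledge of $w^*$. ∎

Take $\sigma$ to be a small constant times $\sqrt\varepsilon$. Since $\sum_k\varepsilon_k^{-1/2}=O(\varepsilon^{-1/2})$, Lemma 1 proves Theorem 2(ii). ∎

### A.5 Hard populations: Theorem 3

We specify atoms with unnormalized masses, since $\Delta$ is invariant under scaling. To realize them, let $X_c$ contain $y$ and any stratum label, and put $X_m=x-y$ and $f=y+X_m$. Take $\pi\equiv\frac12$ and no censoring.

Each construction has total mass $O(N)$, so $0<D=O(N^2)$ for all feasible weights. No time carries more than half the mass, so (A1) holds. It therefore suffices to show that $\max(Q-\theta D)$ has the sign of $\operatorname{mc}(H)-\ell$ and magnitude at least a constant times $N^{2-j}$.

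Number the vertices $1,\dots,N$, put $m=dN/2$, and treat parallel edges separately.

**Row (a).** Start with the following atoms, all with $y=0$.

| Time | Atoms | Strata |
|---|---|---|
| 1 | mass $d$ at $x=10u$, for each vertex $u$ | one per atom |
| 2 | unit masses at $10u\pm1$, for each $u$ | one per vertex |
| 3 | unit masses at $10u$ and $10v$, for each edge $uv$ | one per edge |
| 4 | mass $(d+2)/2$ at each of $10u\pm2$, for each $u$ | one per atom |

A one-atom stratum has weight 1. A two-atom stratum has weights $1\pm\gamma s$, where $|s|\le1$ and $\gamma=(1-1/\Gamma)/2$. Let $\nu_t$ be the unweighted score measure at time $t$, and let $[x]$ be a unit point mass. The feasible changes are
$$h_2=\gamma\sum_us_u\big([10u+1]-[10u-1]\big),\qquad h_3=\gamma\sum_{uv}b_{uv}\big([10u]-[10v]\big),$$
with $s_u,b_{uv}\in[-1,1]$.

Put $\Omega(\nu,\nu')=\iint\operatorname{sgn}(x-x')\,d\nu(x)\,d\nu'(x')$. Then $2Q$ is the sum of $\Omega$ over all pairs of weighted measures at times $t<t'$. We expand this sum.

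- The constant term vanishes, because all $\nu_t$ are symmetric about a common centre.
- The term linear in $h_2$ is $\Omega(h_2,\nu_3+\nu_4-\nu_1)$. It vanishes because $\nu_3=\nu_1$ and $\nu_4$ has no mass between $10u-1$ and $10u+1$.
- The term linear in $h_3$ is $\Omega(h_3,\nu_4-\nu_1-\nu_2)$. It vanishes because, near each $10u$, the second argument is symmetric and has total mass zero.

What remains is
$$Q=\tfrac12\Omega(h_2,h_3)=\gamma^2\sum_{uv}b_{uv}(s_u-s_v),$$
whose maximum is $2\gamma^2\operatorname{mc}(H)$.

Add two one-atom strata at times 1 and 3, with masses $1$ and $2\gamma^2\ell$. Place them above all other atoms in both scores, with $K=-1$ between them. They have $K=0$ with everything else, so $\max Q=2\gamma^2(\operatorname{mc}(H)-\ell)$.

**Row (b).** In this row and the next, rescale the weights to $w=c+s$, where $|s|\le1$ and $c=(\Gamma+1)/(\Gamma-1)$.

For each edge $uv$, create two unit atoms at times $u$ and $v$, with weights $w_{uv}$ and $w_{vu}$. Put the pair in its own small square on the diagonal of the score plane, oriented so that $K=-1$. Atoms of different edges have $K=0$.

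At time $N+1$, add an atom with smaller $x$ and larger $y$ than all edge atoms. It has $K=1$ with each of them. At times $N+2$ and $N+3$, add two atoms far up the diagonal. They have $K=0$ with every atom.

Denote the weighted masses of these three atoms by $U,V_1,V_2$. Put $V=V_1+V_2$, $W_u=\sum_vw_{uv}$ and $W=\sum_uW_u$. Then
$$Q-\tfrac12D=-\sum_{uv}w_{uv}w_{vu}+\tfrac14\sum_uW_u^2-\tfrac14W^2+\tfrac12U(W-V)-\tfrac12VW-\tfrac12V_1V_2.$$
This decreases in $V_1$ and $V_2$, so fix both at their lower limits, which we choose equal. The first two sums are $O(N)$, and $W\ge(c-1)dN$. So if $W<V$, the expression is below $-N$ for large $N$. If $W\ge V$, the upper limit of $U$ is optimal. It therefore suffices to fix $U$ at that limit.

Put $W_0=cdN$, and choose the masses so that these limits satisfy $U=V+W_0-c(d-2)$. All terms linear in $s$ then cancel, leaving
$$C_N-\tfrac12UV-\tfrac18V^2+\Xi(s)-\tfrac14(W-W_0)^2,$$
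where $C_N=W_0^2/4+O(N)$ is explicit and does not depend on $V$, and
$$\Xi(s)=-\sum_{uv}s_{uv}s_{vu}+\tfrac14\sum_u\Big(\sum_vs_{uv}\Big)^2.$$

The function $\Xi$ is convex in each coordinate, so it has a maximizer with entries $\pm1$. Suppose a vertex has a minority of $k\le d/2$ signs. Flipping them gains $k(d-k)\ge2k$ in the second sum and loses at most $2k$ in the first. So the signs may be taken constant at each vertex, and
$$\max\Xi=Nd^2/4+2\operatorname{mc}(H)-m.$$
A maximum cut into equal halves attains this value with $W=W_0$.

Finally, $\frac12UV+\frac18V^2$ increases from zero as $V$ does. By bisection, choose a rational $V=O(N)$ for which the overall maximum is within 1 of $2(\operatorname{mc}(H)-\ell)$. The atom at time $N+1$ has mass $U/(c+1)\le W_0/c+V/(c-1)$, which is the mass of all the other atoms. So no time carries more than half the mass.

**Row (c).** For $i=1,\dots,2N$, create a *cell* of three atoms indexed by $k=-1,0,1$. They have masses $\mu_k=1,2,1$ and scores $(10i+2k,\,10i-2k)$. Their times are $2+k$ for odd $i$ and $6+k$ for even $i$. Then $K=-1$ within a cell and $K=0$ between cells.

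For each orientation $(u,v)$ of each edge, create a *link* at time 4 with scores $(20u-1,\,20v-1)$. Give it mass $\rho=\beta/m$, where $\beta>0$ is a small rational constant.

*Cancelling linear terms.* We want each atom at time $t$ to receive an additional linear coefficient $b(t)$ per unit of weighted mass, where
$$(b(1),\dots,b(7))=c\,(3,2,3,0,3,2,3).$$
The functions $t\mapsto\operatorname{sgn}(l+\frac12-t)$, for $l=1,\dots,7$, form a basis of $\mathbb R^7$. A *control* atom at time $l+\frac12$, with very small $x$ and very large $y$, supplies the $l$th function. Exchanging the roles of $x$ and $y$ supplies its negative. So at most seven controls, with weighted masses $O(1)$, supply $b$. Give them distinct coordinates.

To fix their weights, add an *anchor* at time 9. Place it on the diagonal beyond the cells and links, with the controls more extreme still. It interacts only with the controls. Give it mass equal to a large constant times $N$. The derivative of $Q$ in each control weight then has a known sign, whatever the other weights are. Each control is therefore optimal at a known limit $c\pm1$, and we set its mass accordingly.

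Optimize the controls and the anchor. Since $b=c(4-\mu_k)$ on cell atoms, the linear terms within cells cancel, and
$$Q=Q_0-\sum_{\text{cells}}(2s_{-1}s_0+2s_0s_1+s_{-1}s_1)+\rho\sum_{(u,v)}w_{uv}\phi_{uv}+\mathcal E.$$
Here $Q_0=O(N)$ is explicit. The term $\mathcal E$ collects the interactions between links, so $|\mathcal E|\le2\beta^2(c+1)^2$. The remaining quantity is
$$\phi_{uv}=\sum_{\text{cell atoms}}(-1)^i\mu_k\,s\,\big[\mathbf 1\{x<20u-1\}-\mathbf 1\{y<20v-1\}\big].$$
The constant part $c$ of the weights drops out of $\phi_{uv}$, because each of the two indicators selects signed mass $-3$.

*Reading the cut.* Ignore $\mathcal E$. The objective is affine in each variable, so take all $s=\pm1$. A cell contributes 3 in the states $\zeta_i(1,-1,1)$ with $\zeta_i=\pm1$, and at most 1 in any other state. Changing one cell changes the link sum by at most $16\beta(c+1)$, which is less than 2 for small $\beta$. So every cell is in one of these two states at the optimum.

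In these states $\sum_k\mu_ks_k=0$, and hence $\phi_{uv}=\zeta_{2u}-\zeta_{2v}$. The two links of an edge then contribute at best $2\rho|\zeta_{2u}-\zeta_{2v}|$. Restoring $\mathcal E$ gives
$$\big|\max Q-Q_0-6N-4\rho\operatorname{mc}(H)\big|\le2\beta^2(c+1)^2.$$

Add two atoms at new times, above all others in both scores, with $K=\pm1$ between them. Choose this sign, and masses $1$ and $O(N)$, so that their maximal contribution is $-(Q_0+6N+4\rho\ell)$. Under either hypothesis of the theorem, $4\rho|\operatorname{mc}(H)-\ell|\ge8\alpha\beta/d$. For small $\beta$, it follows that $\max Q$ has the required sign and magnitude at least $4\alpha\beta/d$.

*Making the law continuous.* The only ties are between links, or between the times of atoms in different cells. Break them by a small perturbation. This affects only $\mathcal E$, whose bound still holds. Then spread each atom uniformly over a short segment in direction $(1,1,1)$. The kernel vanishes within a segment and is unchanged between segments. So $Q$ depends only on the average weight of each segment, and its maximum is unchanged. All three marginal laws are now continuous. ∎

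### A.6 Completion of Theorem 1

**Part (ii).** In rows (a) and (b), apply Theorem 2(i) to $P_n$ with $\varepsilon=1/\log n$.

In row (c), keep only $n'=\lceil(\log n)^4\rceil$ records. Their table is almost surely tie-free, and its sampling error is $O((\log n)^{-2})$. Apply Theorem 2(ii) with $\varepsilon=(\log\log n)^{14}/(\log n)^2$. Then $\varepsilon^{-1/2}\log^7(2n')=O(\log n)$, so the running time is polynomial.

Every output lies in $[-1,1]$. By Appendix A.1, the event that the empirical denominator is too small adds at most a constant times the sampling bound. Rounding the nuisance values perturbs the masses and weight limits negligibly. It leaves the sharp constraints on the odds ratios unchanged, because $e$ and $G$ are constant within strata.

**Part (iii).** By negating the scores, it suffices to treat the upper endpoint. Suppose an estimator runs in time $O(n^k)$, where we may take $k\ge3$. Suppose its risk is at most $c_2(k\log n)^{-j}$ for all large $n$.

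Given a Gap Max-Cut instance, build the law of Theorem 3 and draw $n=\lceil2^{\delta_1N/(2k)}\rceil$ records. The law is a rational mixture of atoms or uniform segments. So the input can be simulated in time $n^3N^{O(1)}$, up to total-variation error $o(1)$. In row (a), its $O(N)=O(\log n)$ strata number at most $J$ for large $n$.

We have $k\log n\ge(\delta_1\log2)N/2$. If $c_2$ is a sufficiently small constant, the risk is therefore at most $c_1N^{-j}/4$. By Markov's inequality, comparing the estimate with $\theta$ decides the instance with probability at least $3/4-o(1)$. The total time is $2^{\delta_1N/2}N^{O(1)}$, which contradicts Gap-ETH. So the claim holds with $c_0=c_2k^{-j}$.

In rows (a) and (c) we have $\theta=0$, and the endpoint has magnitude at least $c_1N^{-j}\ge c_0r_n$. The same argument therefore applies to any test of its sign. ∎
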